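# Multiple taper spectral estimation with a few sinusoids per taper

Claude

*Autonomous unpublished manuscript*

## Abstract

Each sinusoidal taper of Riedel and Sidorenko combines two values of the Fourier transform of the data, and their leading sidelobes cancel. We ask whether more terms can cancel more sidelobes without sacrificing orthogonality or a fixed fraction of the tapers. Two new families show that they can. Both are exactly orthonormal, and each taper is exactly a sum of $p$ sinusoids with frequencies in the band $[-w,w]$.

For $N$ data points there are at least $2Nw-p$ *Chebyshev tapers*. In continuous time their spectral windows decay as $f^{-p-1}$, and for $p=1$ they are the sinusoidal tapers. There are at least $2Nw-p-1$ *elliptic tapers*, and every unit vector in their span has energy at most $\epsilon$ outside the band, where
$$p=\left\lceil \pi^{-2}\ln(16Nw+8)\,\ln(16/\epsilon)\right\rceil .$$
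As $Nw\to\infty$, this leakage is within a factor $16+\epsilon$ of the optimum, which the Slepian tapers attain. We also show that faster sidelobe decay costs a fixed fraction of the tapers if the frequencies are clustered, or if the tapers are short combinations of sinusoidal tapers.

## 1 Introduction

Let $x_1,\dots,x_N$ be a sample from a stationary series with spectral density $S(f)$, and put $y(f)=\sum_{n=1}^N x_ne^{-2\pi inf}$. A multitaper estimate [17] averages the periodograms obtained from $K$ orthonormal tapers. Riedel and Sidorenko [15] introduced the sinusoidal tapers, $\sqrt{2/(N+1)}\,\sin\frac{\pi kn}{N+1}$, which give
$$\hat S(f)=\frac1{2K(N+1)}\sum_{k=1}^K\Big|y\big(f+\tfrac k{2N+2}\big)-y\big(f-\tfrac k{2N+2}\big)\Big|^2 .\tag{1}$$
The subtraction improves the decay of each spectral window from $f^{-1}$ to $f^{-2}$. No tapers are lost, since about $2Nw$ of them still fit in the band $[-w,w]$. For stronger protection against leakage, the usual choice is the Slepian tapers [16], which have no formula like (1).

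For a single taper, the cosine-sum windows [13] continue the cancellation to any order. The difficulty is orthogonality. For example, Hann windows shifted by multiples of $3/N$ are orthogonal, but they supply only a third of the available tapers. We therefore ask: *can there be nearly $2Nw$ orthonormal tapers, each a sum of a few sinusoids, with sidelobes as small as we please?*

In this paper we construct such families. The tapers minimize a frequency penalty which oscillates across the band with equal ripple. Equal ripple makes all the characteristic frequencies real. It also factors the penalty so that the tapers can be counted by comparison with the sinusoidal ones.

Several ingredients are known. Eigenfunctions for rational symbols are sums of exponentials, generally with complex frequencies [18, 19]. Frequency penalties are used to design multiple tapers in [6, 15]. The equal ripple functions are those of Chebyshev and Zolotarev [2, 14]. Karnik, Romberg and Davenport [7] used Zolotarev's work to bound the Slepian eigenvalues; see [10] for recent estimates in continuous time.

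The closest earlier constructions add a correction of low rank to a Fourier method. The basis of [20] supplements the in-band Fourier vectors with a few dense vectors in order to capture band-limited signals. The algorithm of [8] approximates the Slepian estimate with $O(\ln(Nw)\ln(1/\epsilon))$ fast Fourier transforms. To our knowledge, no earlier family combines exact orthogonality, a few sinusoids in every taper, and leakage comparable to that of the Slepian tapers.

Section 2 defines the measures of leakage. Sections 3 and 4 construct the Chebyshev and elliptic tapers. In Section 5, we compare the elliptic tapers with the Slepian tapers. In Section 6, we show why the simpler designs fail and give a general lower bound on the number of sinusoids. The Appendix states the facts about elliptic functions that we use.

## 2 Sums of Sinusoids and Their Leakage

The spectral window of a taper $\mathbf v\in\mathbf R^N$ is $V(f)=\sum_{n=1}^Nv_ne^{-2\pi inf}$. In discrete time, frequency integrals are over $[-\frac12,\frac12]$ unless indicated. For $K$ orthonormal tapers, Bessel's inequality and Parseval's identity give
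$$\rho(f)\equiv\sum_{k=1}^K|V^{(k)}(f)|^2\le N,\qquad\int\rho\,df=K.\tag{2}$$
Hence the band $[-w,w]$ holds at most $c\equiv2Nw$ units of energy. We call $c-K$ the number of *lost tapers*.

A taper is a *sum of $p$ sinusoids* if
$$v_n=\sum_{j=1}^p\big(\gamma_je^{2\pi if_jn}+\bar\gamma_je^{-2\pi if_jn}\big),\qquad 1\le n\le N,$$
with real frequencies $f_j$. For a family of such tapers, (1) is replaced by
$$\hat S(f)=\frac1K\sum_{k=1}^K\Big|\sum_{j=1}^p\big[\gamma_{kj}\,y(f-f_{kj})+\bar\gamma_{kj}\,y(f+f_{kj})\big]\Big|^2 .\tag{3}$$

The *leakage* of a unit taper is $\int_{|f|>w}|V|^2df$. The *worst-case leakage* of a family is the largest leakage of a unit vector in its span. The *total leakage* is $\int_{|f|>w}\rho\,df$; for Slepian tapers it is studied in [1]. Both quantities depend only on the span, as does the estimate (3).

## 3 Chebyshev Tapers

Let $T_p$ and $U_{p-1}$ be the Chebyshev polynomials of the first and second kinds. They satisfy
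$$1-T_p(x)^2=(1-x^2)\,U_{p-1}(x)^2.\tag{4}$$
If $\lambda=\cos^2\phi$ with $0<\phi<\pi/2$, the equation $T_p(x)^2=\lambda$ has $2p$ distinct real roots, $\pm x_j$, where
$$x_j=\Big|\cos\frac{\phi+\pi j}p\Big|\in(0,1),\qquad j=1,\dots,p.\tag{5}$$

### 3.1 Continuous Time Case

Here a taper is a function on $[0,1]$, its window is $V(f)=\int_0^1v(t)e^{-2\pi ift}dt$, and the band is $[-W,W]$. The sinusoidal tapers are $\sqrt2\sin\pi kt$. Exactly $\lceil2W\rceil-1$ of them have frequency below $W$.

**Theorem 3.1.** *For every $p\ge1$ and $W>0$, there are at least $\lceil2W\rceil-p$ real orthonormal tapers on $[0,1]$ such that*

*(i) each is a sum of $p$ sinusoids with frequencies in $(0,W)$;*

*(ii) each vanishes at $0$ and $1$ together with its first $p-1$ derivatives, so that $V(f)=O(|f|^{-p-1})$.*

Proof: Consider the quadratic form
$$\mathcal G(v)=\int_{-\infty}^\infty T_p(f/W)^2\,|V(f)|^2df$$
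on the Sobolev space $H_0^p(0,1)$. The sum $\mathcal G(v)+\|v\|^2$ is equivalent to the squared Sobolev norm. By compact embedding, $\mathcal G$ has an orthonormal basis of real eigenfunctions, with positive eigenvalues. They solve
$$T_p\Big(\frac1{2\pi iW}\frac d{dt}\Big)^2v=\lambda v\quad\text{on }(0,1).$$
We keep those with $\lambda<1$. By (5), each is a sum of sinusoids with frequencies $Wx_j$. Membership in $H_0^p$ gives the boundary conditions in (ii), and integration by parts gives the decay.

To count them, let $h$ be a complex combination of the functions $\sin\pi kt$ with $k<2W$. Require its transform $H$ to vanish at the $p-1$ zeros of $U_{p-1}(f/W)$. These $h$ form a space of dimension at least $\lceil2W\rceil-p$. By the Paley–Wiener theorem, $H(f)/U_{p-1}(f/W)$ is the transform of some $v\in H^p_0(0,1)$. For $h\ne0$, identity (4) gives
$$\|v\|^2-\mathcal G(v)=\int\Big(1-\frac{f^2}{W^2}\Big)|H|^2df=\|h\|^2-\frac{\|h'\|^2}{4\pi^2W^2}>0 .$$
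The min-max principle now yields at least $\lceil2W\rceil-p$ eigenvalues below one. ∎

For $p=2$, the two frequencies of every taper lie on the circle $f_1^2+f_2^2=W^2$. These functions are familiar as modes of a clamped beam under compression; compare [9].

A nonzero sum of $p$ sinusoids solves a differential equation of order $2p$, so it cannot have a zero of order $2p$. Thus the order of vanishing in (ii) is within a factor of two of the limit for even a single taper.

### 3.2 Discrete Time Case

The following lemma serves for both families. A cosine polynomial of degree $p$ means a polynomial of that degree in $\cos2\pi f$.

**Lemma 3.2.** *Let $0<w<\frac12$, $0\le d\le p$ and $d<N$. Let $A$, $B$, $D$ be nonzero, nonnegative cosine polynomials of degrees at most $p$, $d$, $p-1$, respectively. Assume that*

*(i) $B-A=(\cos2\pi f-\cos2\pi w)\,D$;*

*(ii) for every $0<\lambda<1$, $A-\lambda B$ has exactly $p$ distinct zeros in $(0,w)$.*

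*Put $G=A/B$ and $M=N+p-d$. Then there are $K$ real orthonormal tapers, each a sum of $p$ sinusoids with frequencies in $(0,w)$, such that*
$$\lceil2Mw\rceil-p\le K\le\lceil2Mw\rceil-1,\tag{6}$$
$$\int G|V|^2df\le\|\mathbf v\|^2\quad\text{for every $\mathbf v$ in their complex span},\tag{7}$$
$$\rho(f)\le M/G(f),\tag{8}$$
$$\int_{\{G\ge1/\epsilon\}}G\rho\,df\le\frac{2p}{1-\epsilon^2}\quad\text{for }0<\epsilon<1.\tag{9}$$

Proof: By the Fejér–Riesz theorem, $A=|a|^2$, $B=|b|^2$ and $D=|s|^2$. Here $a,b,s$ are real polynomials in $e^{-2\pi if}$ of degrees at most $p,d,p-1$. We use the same letters for their coefficient sequences.

Let $h$ range over the real sequences supported on $[1,N-d]$, and let $H$ be the transform of $h$. The convolutions $\mathbf v=b*h$ form a subspace of $\mathbf R^N$, on which
$$\|\mathbf v\|^2=\int B|H|^2df,\qquad\int G|V|^2df=\int A|H|^2df .$$
The second form is positive definite. Diagonalize it in an orthonormal basis of this subspace, and keep the eigenvectors with eigenvalue $\lambda_k<1$. These are the tapers, and (7) is immediate.

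*Form of the tapers.* The eigenvalue equation says that the coefficient of $e^{-2\pi inf}$ in $(A-\lambda B)H$ vanishes for $1\le n\le N-d$. By (ii), this is a recurrence of order $2p$ with distinct characteristic roots $e^{\pm2\pi if_j}$, where $0<f_j<w$. Hence $h_n$ is a sum of $p$ sinusoids on the whole range $1-p\le n\le N-d+p$.

For $1\le n\le N$, the sum $v_n=\sum_{l=0}^db_lh_{n-l}$ uses only indices in that range, because $d\le p$. So $\mathbf v$ is a sum of sinusoids with the same frequencies.

*Number of tapers.* By (i),
$$\|\mathbf v\|^2-\int G|V|^2df=\int(\cos2\pi f-\cos2\pi w)\,|sH|^2df .$$
The number $K$ is the largest dimension of a subspace on which this form is positive definite. The sequences $s*h$ fill a subspace of codimension $p-1$ in $\mathbf R^{M-1}$. On all of $\mathbf R^{M-1}$, the form on the right is diagonalized by the sinusoidal tapers, with eigenvalues
$$\cos(\pi j/M)-\cos2\pi w,\qquad j=1,\dots,M-1.$$
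Exactly $\lceil2Mw\rceil-1$ of these are positive. Restriction to the subspace removes at most $p-1$ positive directions, which proves (6).

*Pointwise bound.* The value $\rho(f)$ is the maximum of $|V(f)|^2$ over unit vectors in the complex span. For such a vector, $G|V|^2=|aH|^2$. The sequence $a*h$ has $M$ entries, and its norm is at most one by (7). The Cauchy–Schwarz inequality gives (8).

*Integrated bound.* We use a displacement rank argument, in the manner of [3]. Let $\Omega=\{G\ge1/\epsilon\}$ and $\Lambda=\mathrm{diag}(\lambda_k)$. Let $X:\mathbf C^K\to L_2(\Omega)$ have columns $G^{1/2}V^{(k)}$. By (7), $\|X\|\le1$. The $k$th column of $X-G^{-1}X\Lambda$ is
$$G^{-1/2}(G-\lambda_k)V^{(k)}=\frac{(A-\lambda_kB)H^{(k)}}{G^{1/2}\,\bar b}.$$
By the eigenvalue equation, the numerator has nonzero coefficients only at the $2p$ indices in $[1-p,0]\cup[N-d+1,N-d+p]$. Thus $X-G^{-1}X\Lambda$ has rank at most $2p$.

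Let $\Pi$ be the orthogonal projection onto its kernel. In the Hilbert–Schmidt norm,
$$\|X\|_{HS}^2=\|G^{-1}X\Lambda\Pi\|_{HS}^2+\|X(I-\Pi)\|_{HS}^2\le\epsilon^2\|X\|_{HS}^2+2p .$$
This is (9). ∎

Now take
$$x=\frac{\sin\pi f}{\sin\pi w},\qquad A=T_p(x)^2,\qquad B=1,\qquad d=0.$$
Since $1-x^2=(\cos2\pi f-\cos2\pi w)/(2\sin^2\pi w)$, equations (4) and (5) verify the hypotheses. We call the resulting vectors the *Chebyshev tapers*. They are distinct from the Dolph–Chebyshev window.

**Theorem 3.3.** *There are at least $\lceil2(N+p)w\rceil-p$ Chebyshev tapers. They are orthonormal, and each is a sum of $p$ sinusoids whose frequencies are determined by one angle $\phi_k$:*
$$\sin\pi f_{kj}=\sin\pi w\,\Big|\cos\frac{\phi_k+\pi j}p\Big| .$$
*Their windows satisfy*
$$\rho(f)\le(N+p)\;T_p\Big(\frac{\sin\pi f}{\sin\pi w}\Big)^{-2}.$$
*For $p=1$, they are the sinusoidal tapers with frequency below $w$.*

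Proof: Apply Lemma 3.2. For $p=1$, the matrix of the penalty is a multiple of the second difference matrix, whose eigenvectors are the sinusoidal tapers. ∎

The tapers may be chosen even or odd about the midpoint $n_0=(N+1)/2$. An even one has the form $\sum_j\alpha_j\cos2\pi f_{kj}(n-n_0)$, and this expression vanishes at $n=0,-1,\dots,1-p$. Odd ones use sines. The angles $\phi_k$ are therefore roots of two explicit determinants of order $p$, however large $N$ is.

To leading order, the additional cancellation does not increase the local bias that is minimized in [15].

**Corollary 3.4.** *Any $K$ orthonormal tapers have mean local bias $\frac1K\int f^2\rho\,df\ge\frac{K^2}{12N^2}$. If $w\le\frac14$ and $c\ge4p$, the Chebyshev tapers have mean local bias*
$$\frac{K^2}{12N^2}\Big(1+O\big(p/\sqrt K\big)\Big),$$
*with an absolute implied constant.*

Proof: Under the constraints (2), the integral is smallest when $\rho=N$ on $|f|\le K/(2N)$. This gives the lower bound.

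Put $F=w(1+c^{-1/2})\le\frac38$. The range $|f|\le F$ contributes at most $\frac23NF^3=\frac13cw^2(1+O(c^{-1/2}))$ to $\int f^2\rho\,df$. For $|f|\ge F$,
$$G\ge x^2\ge\big(1+c^{-1/2}\cos\tfrac{3\pi}8\big)^2,\qquad f^2\le(\pi w/2)^2x^2 .$$
By (9), this range contributes $O(pw^2\sqrt c)$. Finally, $cw^2/3=c^3/(12N^2)$, and $|K-c|\le p$ by (6). ∎

## 4 Elliptic Tapers

The Chebyshev penalty is largest far from the band. To suppress leakage right up to the band edge, we use a rational penalty with poles outside the band.

**Theorem 4.1.** *Let $0<w<\frac12$, $c=2Nw$, $0<\delta<c$ and $0<\epsilon<1$. Put*
$$p=\Big\lceil\frac1{\pi^2}\ln\Big(8+\frac{8c}\delta\Big)\ln\frac{16}\epsilon\Big\rceil,\tag{10}$$
*and suppose that $p<c-\delta$. Then there are $K\ge c-\delta-p$ real orthonormal tapers, each a sum of $p$ sinusoids with frequencies in $(0,w)$, such that*

*(i) the worst-case leakage is at most $\epsilon$;*

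*(ii) $\rho(f)\le N\epsilon$ for $w\le|f|\le\frac12$;*

*(iii) the total leakage is at most $2p\epsilon/(1-\epsilon^2)$.*

Proof: Set
$$w_0=w-\frac\delta{2N},\qquad x=\frac{\tan\pi f}{\tan\pi w_0},\qquad\kappa=\frac{\tan\pi w_0}{\tan\pi w}.$$
Let $R=P/Q$, in lowest terms, be the elliptic rational function of degree $p$ and modulus $\kappa$ (see the Appendix). It is even or odd, so $P^2$ and $Q^2$ are even.

On $[-1,1]$ we have $|R|\le1$, and $R$ takes the values $\pm1$ alternately at the two endpoints and at $p-1$ interior points. These interior points are double zeros of $Q^2-P^2$, a polynomial of degree at most $2p$. Therefore
$$Q^2-P^2=(1-x^2)Z^2$$
for a real polynomial $Z$ of degree $p-1$. Define
$$A=P(x)^2\cos^{2p}\pi f,\qquad B=Q(x)^2\cos^{2p}\pi f,\qquad D=\frac{Z(x)^2\cos^{2p-2}\pi f}{2\sin^2\pi w_0}.$$
These are nonnegative cosine polynomials of degrees at most $p$, $p$ and $p-1$.

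We apply Lemma 3.2 with $d=p$ and with $w_0$ in place of $w$. Its first hypothesis follows from
$$(1-x^2)\cos^2\pi f=\frac{\cos2\pi f-\cos2\pi w_0}{2\sin^2\pi w_0}.$$
For the second, alternation and the degree of $R$ show that $R^2=\lambda$ has exactly $2p$ distinct roots in $(-1,1)$. They are symmetric about zero, so $p$ of them lie in $(0,1)$. The lemma, with $M=N$, gives $K\ge2Nw_0-p=c-\delta-p$.

It remains to bound $G=R(x)^2$ outside the band. Since $\tan t/t$ increases, $\kappa\le w_0/w=1-\delta/c$. Hence
$$\frac{16}{1-\kappa^2}\le\frac{16c^2}{\delta(2c-\delta)}\le8+\frac{8c}\delta .$$
For $|f|\ge w$ we have $|x|\ge1/\kappa$, so (10) and inequality (13) of the Appendix give $G\ge1/\epsilon$. The three assertions now follow from (7), (8) and (9). ∎

We call these the *elliptic tapers*. The choice $\delta=1$ gives the statement in the abstract. Table 1 evaluates the guarantee for $\delta=4$.

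**Table 1.** Sinusoids per taper and guaranteed number of tapers, $(p,K)$.

| $2Nw$ | $\epsilon=10^{-3}$ | $\epsilon=10^{-6}$ | $\epsilon=10^{-9}$ |
|---:|:---:|:---:|:---:|
| 100 | (6, 90) | (9, 87) | (13, 83) |
| 1000 | (8, 988) | (13, 983) | (19, 977) |
| 10000 | (10, 9986) | (17, 9979) | (24, 9972) |

On a grid of $O(1/w)$ frequencies, which matches the resolution of the estimate, formula (3) needs $O(pN)$ values of $y$. Once the tapers are known, one nonuniform fast Fourier transform [5] supplies these values, and hence all $K$ tapered transforms on the grid. We claim no speed advantage over [8] when only the averaged estimate is wanted.

## 5 Comparison with the Slepian Tapers

By the min-max principle, the first $K$ Slepian tapers have the smallest worst-case leakage among all families of $K$ tapers. Let $K^*(\epsilon)$ be the largest $K$ for which this leakage is at most $\epsilon$.

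**Theorem 5.1.** *Fix $0<\epsilon<\frac12$, and let $c=2Nw\to\infty$ with $w\le\frac14$. The number $K$ of elliptic tapers with $\delta=1$ satisfies*
$$c-K\le\Big(\frac1{\pi^2}\ln\frac{16}\epsilon+o(1)\Big)\ln c,\tag{11}$$
*while*
$$c-K^*(\epsilon)=\Big(\frac1{\pi^2}\ln\frac{1-\epsilon}\epsilon+o(1)\Big)\ln c.\tag{12}$$
*Consequently, every family of $K$ orthonormal tapers has worst-case leakage at least $\epsilon/(16+\epsilon)-o(1)$.*

Proof: Theorem 4.1 gives (11). Formula (12) is the discrete form of the theorem of Landau and Widom [11]. That theorem concerns the kernel $\sin\pi(s-t)/(\pi(s-t))$ on an interval of length $c$. For fixed $0<\alpha<1$, the number of its eigenvalues above $\alpha$ is
$$c+\pi^{-2}\ln\frac{1-\alpha}\alpha\,\ln c+o(\ln c).$$

We pass to discrete time as in [4]. The Slepian concentrations are the nonzero eigenvalues of the kernel $\sin\pi N(f-g)/\sin\pi(f-g)$ on $[-w,w]$. Replacing the denominator by $\pi(f-g)$ gives the Landau–Widom kernel after rescaling. Since $|f-g|\le\frac12$, this changes the kernel by at most one pointwise, and so by less than one in Hilbert–Schmidt norm.

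By the Hoffman–Wielandt inequality, at most $\eta^{-2}$ of the ordered eigenvalues move by more than $\eta$. Letting $c\to\infty$ and then $\eta\to0$ proves (12).

If $0<\epsilon'<\epsilon/(16+\epsilon)$, then $(1-\epsilon')/\epsilon'>16/\epsilon$. Thus $K^*(\epsilon')<K$ for large $c$, which is the last assertion. ∎

The restriction to $O(\ln c)$ sinusoids per taper therefore costs at most about 12 dB of worst-case leakage. The ratio of the coefficients in (11) and (12) tends to one as $\epsilon\to0$.

## 6 Limits on Sidelobe Cancellation

The frequencies of one Chebyshev taper are spread across the band and generally do not lie on a grid. We now examine two simpler designs. In continuous time, integration by parts shows that decay faster than $f^{-2}$ requires $v(0)=v'(0)=0$.

The first design combines a few sinusoidal tapers at a time.

**Theorem 6.1.** *Let $e_1,\dots,e_n$ be orthonormal. Suppose that each of $K=n-r$ orthonormal vectors is a combination of at most $p$ of the $e_j$. Then their span contains all but at most $p\sqrt{rn}$ of the $e_j$.*

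Proof: Within the span of the $e_j$, let $\Pi$ project onto the orthogonal complement of the $K$ vectors. Its rank is $r$. The vector $e_j$ lies outside their span exactly when $\Pi_{jj}>0$. Suppose there are $s>0$ such indices, and join two of them when $\Pi_{ij}\ne0$.

Joined indices must occur together in one of the $K$ vectors, so there are at most $Kp(p-1)/2$ edges. An independent set gives a nonsingular diagonal submatrix of $\Pi$, so it has at most $r$ elements. Turán's theorem gives
$$r\ge\frac{s^2}{s+Kp(p-1)}\ge\frac{s^2}{np^2}.\qquad∎$$

Take $e_j=\sqrt2\sin\pi jt$. If all $K$ windows decay faster than $f^{-2}$, then no $e_j$ lies in the span. Hence at least $n/p^2$ tapers are lost, compared with at most $p-1$ in Theorem 3.1. The obstruction also applies to leakage.

**Corollary 6.2.** *Let $w\le\frac14$, and let $e_1,\dots,e_n$ be the discrete sinusoidal tapers with frequency below $w$. Any family as in Theorem 6.1 has total leakage at least*
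$$\gamma\ln\frac n{1+p^2r}-C,$$
*where $\gamma,C>0$ are absolute constants.*

Proof: Put $f_k=k/(2N+2)$. The window of $e_k$ satisfies [15]
$$|V^{(k)}(f)|^2=\frac{\sin^22\pi f_k}{2(N+1)}\cdot\frac{\sin^2\pi(N+1)(f-f_k)}{\sin^2\pi(f-f_k)\,\sin^2\pi(f+f_k)} .$$
Let $k>n/2$, so that $w/2\le f_k<w$. On $[w,2w]$, the ratio $\sin2\pi f_k/\sin\pi(f+f_k)$ is at least $2/(3\pi)$.

Put $j=n+1-k$ and $t=(N+1)(f-f_k)$. As $f$ runs over $[w,2w]$, the variable $t$ covers an interval of length $j/2$ inside $(0,j]$. Integrating $\sin^2(\pi t)/t^2$ there shows that $e_k$ has leakage at least $\gamma_1/j$, with $\gamma_1>0$ absolute.

Total leakage is the trace of a nonnegative form on the span. It is therefore at least the sum of the leakages of the $e_k$ in the span. By Theorem 6.1, this sum is at least $\gamma_1\sum1/j$, taken over $p\sqrt{rn}<j\le n/2$. ∎

With this design, bounded total leakage forces $1+p^2r$ to be at least a constant multiple of $n$. In contrast, Theorem 4.1 with $\delta=1$ and $\epsilon=(\ln c)^{-2}$ makes the total leakage tend to zero, while both $p$ and the number of lost tapers are $O(\ln c\,\ln\ln c)$.

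The second design allows arbitrary frequencies but keeps those of each taper close together, as in a modulated cosine-sum window.

**Theorem 6.3.** *For every $p$ and $\Delta$, there is $\gamma>0$ with the following property. Suppose $K$ orthonormal tapers on $[0,1]$ satisfy $v(0)=v'(0)=0$, and each is a sum of $p$ sinusoids whose frequencies lie in $[0,W]$ and differ by at most $\Delta$. Then $K\le(1-\gamma)2W$ when $W$ is large.*

Proof: Constants here depend on $p$ and $\Delta$. A sum $\varphi$ of boundedly many exponentials with bounded frequencies satisfies $\|\varphi\|_{C^1}\le C\|\varphi\|_{L_2}$ on $[0,1]$. Indeed, it solves a monic differential equation of fixed order with bounded coefficients. Both norms are positive and continuous on the compact set of such coefficients and unit initial data.

Write $v=\mathrm{Re}(\varphi e^{2\pi igt})$, where $g$ is the lowest frequency of $v$. Integration by parts gives $1=(\frac12+O(1/g))\|\varphi\|^2$. Thus $\|\varphi\|_{C^1}\le C$ when $g$ exceeds a constant. The remaining tapers lie in a bounded subset of $C^1$, which is precompact in $L_2$. There are boundedly many of them, and we discard them.

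The boundary conditions give $\mathrm{Re}\,\varphi(0)=0$ and $2\pi g\,\mathrm{Im}\,\varphi(0)=\mathrm{Re}\,\varphi'(0)$. Therefore
$$|v(t)|\le|\varphi(t)-\varphi(0)|+|\mathrm{Im}\,\varphi(0)\sin2\pi gt|\le2Ct .$$
Integration by parts also gives $V(f)=O(1/(|f|-W))$ outside the band. Let $\tilde v$ be the projection of $v$ onto the frequencies $|f|\le W+\sqrt W$. Then $\|v-\tilde v\|=O(W^{-1/4})$.

Bessel's inequality gives $\sum_k|\tilde v_k(t)|^2\le2(W+\sqrt W)$. Integrating over $[t_0,1]$, we obtain
$$K\Big(1-\tfrac43C^2t_0^3-O(W^{-1/4})\Big)\le2(W+\sqrt W)(1-t_0).$$
A small fixed $t_0>0$ completes the proof. ∎

Our last bound places no restriction on the frequencies. It uses Nazarov's inequality [12]: if $P$ is a sum of $m$ exponentials with real frequencies, $I$ is an interval, and $E\subset I$ has positive measure, then
$$\sup_I|P|\le\big(C_0|I|/|E|\big)^{m-1}\sup_E|P|,$$
where $C_0\ge1$ is an absolute constant.

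**Theorem 6.4.** *Let $w\le\frac14$ and $0\le r\le Nw-1$. Any $K\ge c-r$ orthonormal tapers, each a sum of $p$ sinusoids, have total leakage*
$$\tau\ge\big(C(r+1)\big)^{-4p},$$
*where $C$ is an absolute constant.*

Proof: We may assume $\tau\le1$. Put $\ell=(r+1)/N$ and $I=[w-\ell,w+\ell]$. Since $\rho$ is even, (2) gives
$$\int_I\rho\,df\ge\tfrac12\big(K-\tau-2N(w-\ell)\big)\ge\tfrac12(r+1).$$
Bessel's inequality gives $\sum_k|dV^{(k)}/df|^2\le4\pi^2N^3$. Summing the inequality $\sup_I|V|^2\le|I|^{-1}\int_I|V|^2+2\int_I|VV'|$ over the tapers yields
$$\sum_k\sup_I|V^{(k)}|^2\le27N(r+1).$$

Let $Q_k=\prod_j(1-2z\cos2\pi f_{kj}+z^2)$, where $z=e^{-2\pi if}$. This filter annihilates the $k$th taper except near its ends, so $P_k=Q_kV^{(k)}$ has at most $4p$ terms.

Put $\sigma=(216C_0(r+1))^{-2p}$, and let $J_k\subset I$ be the set where $|Q_k|<\sigma\sup_I|Q_k|$. Nazarov's inequality gives $|J_k|\le1/(108N)$. Hence
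$$\sum_k\int_{I\setminus J_k}|V^{(k)}|^2df\ge\tfrac14(r+1).$$

Let $\tau_k$ be the leakage of the $k$th taper. On at least half of $[w,w+\ell]$, we have $|V^{(k)}|^2\le2\tau_k/\ell$. A second use of Nazarov's inequality gives
$$\sup_I|P_k|\le(4C_0)^{4p}\sqrt{2\tau_k/\ell}\;\sup_I|Q_k| .$$
Thus $\int_{I\setminus J_k}|V^{(k)}|^2df\le4\sigma^{-2}(4C_0)^{8p}\tau_k$. Summing over $k$ proves the theorem. ∎

## 7 Conclusion

The sidelobe cancellation in the sinusoidal multitaper estimate can be continued to any order. Each additional sinusoid gains one power of decay and lowers the guaranteed number of tapers by one. With an elliptic penalty, logarithmically many sinusoids bring the worst-case leakage asymptotically within about 12 dB of the Slepian optimum.

Two questions remain open. First, Theorem 6.4 requires $p\ge\ln(1/\tau)/[4\ln(C(r+1))]$, but it does not show that the factor $\ln c$ in (10) is needed. Second, for $p\ge2$ our tapers depend on the bandwidth and must be recomputed when it changes. We do not know whether $L_2[0,1]$ has a complete orthonormal family with boundedly many sinusoids per taper and decay faster than $f^{-2}$.

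## 8 Appendix: The elliptic rational function

The following facts are classical [2, 14]. For a modulus $0<\kappa<1$, let $\mathbf K$ and $\mathbf K'$ be the complete elliptic integrals, and let $q=e^{-\pi\mathbf K'/\mathbf K}$ be the nome. Let $\kappa_1$ be the modulus with nome $q^p$, and $\mathbf K_1$ its complete integral. The relation
$$R\big(\mathrm{cd}(u\mathbf K,\kappa)\big)=\mathrm{cd}(pu\mathbf K_1,\kappa_1)$$
defines a real rational function of degree $p$, with the parity of $p$.

As $u$ runs over $[0,2]$, the argument of $R$ decreases from $1$ to $-1$, and $R$ passes $p$ times between $1$ and $-1$. Also,
$$R\Big(\frac1{\kappa x}\Big)=\frac1{\kappa_1R(x)},$$
so $|R(x)|\ge1/\kappa_1$ for $|x|\ge1/\kappa$.

Jacobi's product,
$$\kappa^2=16q\prod_{m\ge1}\Big(\frac{1+q^{2m}}{1+q^{2m-1}}\Big)^8,$$
shows that every squared modulus is at most sixteen times its nome. Thus $\kappa_1^2\le16q^p$ and $1-\kappa^2\le16q'$, where the complementary nome satisfies $\ln q\,\ln q'=\pi^2$. Combining these bounds gives
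$$R(x)^{-2}\le16\exp\Big(-\frac{\pi^2p}{\ln\big(16/(1-\kappa^2)\big)}\Big),\qquad|x|\ge1/\kappa.\tag{13}$$
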